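# Unstable ghosts: A polylogarithmic critical learning rate for long delays in recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent neural network (RNN) can postpone its response by lingering near a *ghost*, the remnant of a saddle-node bifurcation. Dinc et al. showed that learning a delay $T$ in this way fails above a learning rate of order $T^{-4}$. The limit-cycle mechanism analyzed since then also gives an inverse power of $T$. Here, we prove that the task imposes no power law. For every target loss, we construct one noiseless, continuous-time tanh RNN of rank three whose critical learning rate has order $(\log T)^{-6}$. Its width and weight bounds do not depend on $T$, and its solutions tolerate arbitrary static weight errors of order $(\log T)^{-3}$. All weights are trained, the output is thresholded, the loss is averaged over random initial states, and training starts from a designed ball of high-loss weights. The network uses ghosts with one unstable direction, which a chaotic trajectory crosses only after exponentially many attempts. We also prove two limits. At rank one, fixed width and bounded weights, the tolerance is $O(1/T)$. In any fixed architecture with bounded weights whose output stays on once activated, it is at most a negative power of $\log T$ for most $T$. Within this class, polylogarithmic tolerance is therefore optimal up to its exponent.

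## I. Introduction

Networks of fast neurons must often act after long waits, and learning to do so is difficult. As the memory of a recurrent network lengthens, its output tends to become more sensitive to its weights, an effect known as the curse of memory [3, 4]. Near bifurcations, this sensitivity concentrates in a few strongly amplified directions of parameter space [5].

Dinc et al. [1] quantified the difficulty for a delayed-activation task. Their canonical ghost, $\dot\kappa=r+\kappa^2$, produces a delay $T$ when $r\sim T^{-2}$. Gradient descent on the normalized loss overshoots into a no-learning zone once the learning rate exceeds $\alpha^*\sim T^{-4}$. Kurtkaya et al. [2] obtained exponents between $2$ and $3$ from a limit-cycle model, and proposed these models as approximate bounds on what can be achieved. Both works observe that additional dimensions can help. This leaves open whether a network of fixed size must pay some power of $T$.

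In this work, we show that it need not. Our starting point is an assumption in the definition of a ghost in Ref. [1]: all directions transverse to the bottleneck are stable. If one is unstable, the passage still takes a time of order $r^{-1/2}$, but only a fraction $e^{-c/\sqrt r}$ of trajectories completes it. When the others are sent back to try again, the delay becomes $e^{c/\sqrt r}$. The required scale parameter is then $r\sim(\log T)^{-2}$.

This lifetime law is that of the superpersistent chaotic transients of Grebogi, Ott and Yorke [6]. Our flow is modeled on the geometric Lorenz attractor [8], whose saddle-node version was studied by Morales [7]. We also borrow three ideas: cusps can regularize transfer operators [9], escape through small holes is asymptotically memoryless [10, 11], and a chain of memoryless stages keeps time accurately [12]. A lifetime law alone does not determine how a network learns, because derivatives along chaotic trajectories grow exponentially with time [16]. Our main task is to control the *gradient* of the averaged loss, in every weight direction, as the lifetime diverges.

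Section II states the main theorem, builds a canonical flow, and reduces nearby flows to a one-dimensional map. Section III realizes the flow in an RNN and derives its loss, gradient and learning dynamics. Section IV proves the two limits, and Section V discusses the scope of the results.

## II. Unstable ghost mechanism

**A note on notation:** Bold symbols denote vectors and matrices, $\nabla$ is the gradient with respect to the weights, and $\ell=\log T$. For the function $\Lambda$ defined below, $\nabla\Lambda$ is its ordinary gradient. Constants $c,C>0$ may depend on the network, but never on $T$.

### A. Setting up the networks and the task

We use the low-rank architecture of Ref. [1], with time measured in units of the neuronal time constant:

$$\dot{\mathbf x}=-\mathbf x+\tanh(\mathbf M\mathbf N\mathbf x+\mathbf b),\qquad \mathbf M\in\mathbb R^{N\times K},\quad \mathbf N\in\mathbb R^{K\times N}.$$

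The latent variable $\boldsymbol\kappa=\mathbf N\mathbf x$ and the output obey

$$\dot{\boldsymbol\kappa}=\mathbf f_{\boldsymbol\theta}(\boldsymbol\kappa)=-\boldsymbol\kappa+\mathbf N\tanh(\mathbf M\boldsymbol\kappa+\mathbf b),\qquad \hat o=\Theta(\mathbf w^T\boldsymbol\kappa-\bar\kappa),\tag{1}$$

where $\Theta$ is the Heaviside function. All entries of $\boldsymbol\theta=(\mathbf M,\mathbf N,\mathbf b,\mathbf w,\bar\kappa)\in\mathbb R^P$ are trainable. Each trial draws $\mathbf x(0)$ from a fixed distribution on $[-1,1]^N$ and is deterministic afterwards. The loss is

$$\mathcal L_T(\boldsymbol\theta)=\frac1T\,\mathbb E\int_0^{2T}\big(\hat o(t)-\Theta(t-T)\big)^2\,dt .$$

If the output turns on at a time $t^*\in[0,\infty]$ and stays on, then

$$\mathcal L_T=1-\mathbb E\,q(t^*/T),\qquad q(t)=\max(0,1-|t-1|).\tag{2}$$

**Theorem 1.** *For every $\eta\in(0,1/4)$ there are a width $N$, a smooth density of initial states, a bounded ball $U$ of weights with $K=3$, and constants $c,a_-,a_+>0$ with the following properties. For every large $T$, the ball $U$ contains a ball $\mathcal I_T$ of radius $c\ell^{-3}$ on which $\mathcal L_T\ge1-\eta$. Fix $a>0$, let $T\ge T_0(a)$, and run*

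$$\boldsymbol\theta_{k+1}=\boldsymbol\theta_k-\alpha\nabla\mathcal L_T(\boldsymbol\theta_k)$$

*from any $\boldsymbol\theta_0\in\mathcal I_T$.*

*(i) **Learning.** Let $\alpha=a\ell^{-6}$ with $a\le a_-$. At every epoch $1/(ca)\le k\le c\ell^3$, we have $\boldsymbol\theta_k\in U$, and $\mathcal L_T\le\eta$ throughout the ball of radius $c\ell^{-3}$ about $\boldsymbol\theta_k$.*

*(ii) **Overshoot.** Let $\alpha=a\ell^{-6}$ with $a\ge a_+$. Then $\mathcal L_T(\boldsymbol\theta_k)\ge1-\eta$ for all $k\le e^{ca}$.*

*(iii) **No-learning zone.** Let $\alpha=a\ell^{-5}$ with $a\ge a_+$. After one step, the loss is $1$ and its gradient is exactly zero.*

Parts (i) and (ii) give the sense in which the critical learning rate has order $(\log T)^{-6}$. The proof occupies the rest of Sections II and III.

### B. A canonical flow with a chain of unstable ghosts

**Definition (Unstable ghost).** An *unstable ghost* is the remnant of a saddle-node equilibrium that has a positive transverse eigenvalue.

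We construct a smooth field $\mathbf f^0$ on $\mathbb R^3$, with coordinates $(\xi,z,s)$, that has $m$ such equilibria. It involves a small constant $\epsilon$, a large even integer $n$, and a large contraction rate $\sigma$. The constants $\epsilon$ and $n$ are absolute, $m$ depends on $\eta$, and $\sigma$ is chosen after them.

*The slab.* Let $V$ be smooth, odd and $1$-periodic, with $V(\xi)=\xi$ on $[-\frac14,\frac14]$ and $V>0$ on $(0,\frac12)$. Let $B$ be a smooth $1$-periodic function with values in $[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ on $[\frac13,\frac23]$. With $i$ the integer nearest to $\xi$, set

$$\dot\xi=V(\xi),\qquad \dot z=1-B(\xi)+B(\xi)v_i(z),\qquad \dot s=-\sigma s,\tag{3}$$

where

$$v_i(z)=\begin{cases}\epsilon(z-1)^2(2-z),& i=(j-\tfrac12)n,\quad j=1,\dots,m,\\ \epsilon(2-z),&\text{otherwise.}\end{cases}$$

We use this field near the slab $-\frac23\le\xi\le(m+1)n+\frac23$, $0\le z\le Z$, $|s|\le1$.

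In the $(\xi,z)$ plane, each integer line repels horizontally and carries a saddle at $z=2$. The $m$ exceptional lines also carry a saddle-node at $z=1$. We call $i<\xi<i+1$ *strip* $i$.

Fix $Z\ge4$ large enough that orbits entering a strip from below reach $z=Z$ where $B=0$. They leave through the interval $E_i$ bounded by the unstable separatrices of the two adjacent saddles. The exit coordinate is an increasing function of the entry coordinate.

*The return tubes.* Put $y=\xi/n$ and $J_j=[j-1,j]$. For $1\le j\le m$, *cell* $j$ consists of the $n$ strips over $J_j$. Its saddle-node lies over the midpoint $y=j-\frac12$.

As in the geometric Lorenz construction [8], we join the top of each of these strips to the bottom of the slab by a flow tube. In unit time, the tube carries a slightly enlarged rectangle $E_i\times[-1,1]$ by the map

$$(e,s)\mapsto(y,s')=(\phi_i(e),\,s_i+\varrho s).$$

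The heights $s_i\in(-\frac12,\frac12)$ are distinct and $\varrho>0$ is small, so the images are disjoint. The maps preserve orientation, and the tubes can be embedded disjointly in $z<Z+1$. The functions $\phi_i$ are increasing and affine:

- For all but one strip of cell $j$, we take $\phi_i(E_i)=[j-\frac34,j-\frac14]$.
- The exception is the *leaking strip*, immediately to the left of the saddle-node. Write $E_i=[e_0,e_2]$, and let $e_1\in(e_0,e_2)$ be the exit point of the left unstable separatrix of the saddle-node. We take $\phi_i(e_0)=j-\frac12$ and $\phi_i\big(\frac{e_1+e_2}2\big)=j$.

In the leaking strip, $\phi_i(e_1)<j<\phi_i(e_2)<j+\frac12$. An orbit can therefore advance to $J_{j+1}$ only by passing the saddle-node.

*The output.* The remaining strips are *output strips*. Above them we keep the equations for $\xi$ and $s$, and let $\dot z$ be a function of $z$ that stays positive up to a simple zero at $z=Z+3$. The output is $\Theta(z-Z-2)$. Orbits cross its threshold transversally and never cross back.

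The forward orbits of the bottom face have a compact trapping neighborhood inside these slightly enlarged pieces. We extend $\mathbf f^0$ smoothly outside it.

### C. Reduction of nearby flows to a one-dimensional map

A trained network will not preserve the product structure of Eq. (3), so we need a description that holds for all nearby fields. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $\epsilon$ be small and $\sigma$ large. Let $\mathbf f_{\boldsymbol\theta}$ be a smooth family, with $\boldsymbol\theta$ in a small ball, whose members are sufficiently $C^{30}$-close to $\mathbf f^0$ on the trapping region. There is a cross-section near the bottom face, with coordinates $(y,s)$ that are $C^5$ jointly with $\boldsymbol\theta$, on which the next value of $y$ and the travel time depend only on the present value of $y$. An orbit arriving at $y$ from strip $i$ started at*

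$$g_i(y)=\frac{i+G_i(y)}n$$

*and traveled for a time $\tau_i(y)\ge1$. For output strips, arrival refers to a section near the top of the strip, and $y$ is the exit coordinate. Where no orbit arrives, we put $\tau_i=\infty$ and extend $G_i$ monotonically by $0$ or $1$.*

*(a) The function $G_i$ is $C^5$ in $(y,\boldsymbol\theta)$. As a function of $y$, it tends in $C^3$ to its canonical counterpart $G_i^0$ as the field tends to $\mathbf f^0$. Where $\tau_i<\infty$, we have $G_i'>0$, and all derivatives $\partial$ in $(y,\boldsymbol\theta)$ of orders $1$ to $5$ satisfy*

$$|\partial G_i|\le Ce^{-\tau_i/2},\qquad |\partial\tau_i|+|\partial\log G_i'|\le Ce^{\tau_i/100}.\tag{4}$$

*(b) The arrival value of $s$ is a function $H_i(y,s,\boldsymbol\theta)$ of the arrival value of $y$ and the starting value of $s$. It satisfies $|\partial_sH_i|\le1$ and $|\partial_{(y,\boldsymbol\theta)}H_i|\le Ce^{\tau_i/100}$.*

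*(c) Cell $j$ has a scale parameter $r_j(\boldsymbol\theta)$ and an unstable rate $\lambda_j(\boldsymbol\theta)\approx1$, both $C^1$. If $r_j<0$, no orbit leaves the cell. If $r_j>0$, orbits leave precisely from the hole $(g_i(j),j-\frac12)$, where $i$ is the leaking strip, and they land in $J_{j+1}$. Uniformly as $r_j\to0^+$, the length $h_j$ of the hole satisfies*

$$-\log h_j=\frac{\pi\lambda_j}{\sqrt{r_j}}\,(1+o(1)),\qquad -\nabla\log h_j=\Big(\frac{\pi\lambda_j}{\sqrt{r_j}}\Big)^{3}(\mathbf d_j+o(1)),\qquad \mathbf d_j=-\frac{\nabla r_j}{2\pi^2\lambda_j^2}.\tag{5}$$

*The time $\tau_j^\circ=\tau_i(j)$ is $O(r_j^{-1/2})$, with gradient $O(r_j^{-3/2})$. For $y\ge j$, Eq. (4) also holds with $(G_i-1)/h_j$ and $\tau_i-\tau_j^\circ$ in place of $G_i$ and $\tau_i$.*

*(d) The function $r_j$ depends continuously, in $C^1$, on the family, and it vanishes at $\mathbf f^0$. When $r_j=0$, the field has a saddle-node $\mathbf p_j$, and the first variation of $r_j$ is $\boldsymbol\nu_j^T\,\delta\mathbf f(\mathbf p_j)$. As the field tends to $\mathbf f^0$, we have $\boldsymbol\nu_j\to\epsilon\,\mathbf e_z$ and $\lambda_j\to1$.*

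The purpose of having many strips is to make each return nearly erase the past. For a function $\varphi$ on $J_j$ and a real frequency $\omega$, define

$$(\mathcal P_j\varphi)(y)=\sum_{i\in\text{cell }j}g_i'(y)\,e^{\mathrm i\omega\tau_i(y)}\,\varphi(g_i(y)),\qquad y\in J_j.\tag{6}$$

At $\omega=0$, this transports a density through one return and discards the mass that leaves the cell.

As functions of $y-j$, the $G_i^0$ take only three shapes, none depending on $n$. All but the two strips adjacent to the saddle-node share one shape $G$. Put $\chi=G'$, so that $\int\chi=1$ and $\chi(j-\frac12)>0$.

Suppose that $\|G_i-G_i^0\|_{C^3}\le1/n$. At $\omega=0$ and for $k=1,2$, we then have

$$\Big\|\mathcal P_j\varphi-\chi\cdot\frac1n\sum_i\varphi\circ g_i\Big\|_{C^k}\le\frac{C_0}n\|\varphi\|_{C^k},$$

with $C_0$ independent of $n$. The average over $i$ is a Riemann sum for $\int\varphi$, and its $y$-derivatives carry a factor $1/n$. Hence

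$$\mathcal P_j\varphi=\chi\int\varphi+\mathcal R_j\varphi,\qquad \|\mathcal R_j\|_{C^k\to C^k}=O(1/n)\quad\text{at }\omega=0,\quad k=1,2.\tag{7}$$

We use the same identity to define $\mathcal R_j$ for $\omega\neq0$. Fix $n$ so large that these norms are at most $\frac14$, that $g_i'\le\frac12$ for every strip, and that $(1-\mathcal R_j)^{-1}\chi\ge c$ near $j-\frac12$ at $\omega=0$.

### D. The idealized loss function

We will show that the cells behave like independent exponential timers. If their mean durations are $Te^{u_1},\dots,Te^{u_m}$, the corresponding loss is

$$\Lambda(\mathbf u)=1-\mathbb E\,q(S),\qquad S=\sum_{j=1}^me^{u_j}Y_j,$$

where the $Y_j$ are independent unit exponentials. This function is smooth and does not involve $T$. Fix $m>4/\eta^2$, and write $\mathbf 1=(1,\dots,1)^T$. We need three properties.

*A nondegenerate minimum.* Let $\Lambda_0(t)=\Lambda((\log t)\mathbf 1)$. The gamma density gives

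$$t\Lambda_0'(t)=\frac{e^{-1/t}}{\Gamma(m)\,t^m}\left[\int_1^2x^me^{(1-x)/t}dx-\int_0^1x^me^{(1-x)/t}dx\right].$$

The bracket has a strictly positive $t$-derivative and runs from $-\infty$ to a positive limit. Thus $\Lambda_0$ has a unique critical point $t_*$, which is a nondegenerate minimum. Taking $t=1/m$ shows that $\Lambda_0(t_*)\le\mathbb E|S-1|\le m^{-1/2}<\eta/2$.

The vector $\mathbf Y/\sum_jY_j$ is uniform on the simplex and independent of $\sum_jY_j$. Denoting it by $\hat{\mathbf Y}$, we get $\Lambda(\mathbf u)=\mathbb E\,\Lambda_0(\sum_je^{u_j}\hat Y_j)$. So $\mathbf u^*=(\log t_*)\mathbf 1$ minimizes $\Lambda$, and the Hessian there is the positive definite matrix $t_*^2\Lambda_0''(t_*)\,\mathbb E[\hat{\mathbf Y}\hat{\mathbf Y}^T]$.

*A route from high loss to the minimum.* Let $\mathbf u^{\rm in}=(\log t)\mathbf 1$ with $t<\min(t_*,\eta/2m)$. Since $q(S)\le S$, we have $\Lambda(\mathbf u^{\rm in})>1-\eta/2$. The entries of $\nabla\Lambda(\mathbf u^{\rm in})$ are equal and negative. Consider

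$$\dot{\mathbf u}=-\mathbf K\,\nabla\Lambda(\mathbf u),\qquad\mathbf u(0)=\mathbf u^{\rm in}.\tag{8}$$

For $\mathbf K=\mathbf 1\mathbf 1^T$, the solution moves along the diagonal to $\mathbf u^*$. In finite time it enters a small sublevel neighborhood of $\mathbf u^*$ containing no other critical point. By continuity, the same holds whenever a positive multiple of $\mathbf K$ is close enough to $\mathbf 1\mathbf 1^T$. If such a $\mathbf K$ is also positive definite, then $\Lambda$ decreases along the solution, which therefore converges to $\mathbf u^*$.

*A plateau for late responses.* Since $\Pr(S<2)\le2e^{-\max_ju_j}$,

$$1-\Lambda\le2e^{-\max_ju_j},\qquad|\partial_l\Lambda|\le4e^{-\max_ju_j}\quad\text{for every }l.\tag{9}$$

## III. Unstable ghosts in rank-three RNNs

### A. Connecting the canonical flow to a network

Finite sums of tanh units are dense in $C^k$ on compact sets, for every $k$ [13]. Applying this to $\mathbf f^0(\boldsymbol\kappa)+\boldsymbol\kappa$ gives a rank-three network whose latent field is as close to $\mathbf f^0$ as we wish. We add three groups of neurons.

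First, choose finite sums of tanh units $\mathbf k_1,\dots,\mathbf k_m$ with $\mathbf k_l(\mathbf p_j)=\delta_{jl}\mathbf e_z$ at the saddle-nodes of $\mathbf f^0$. Such sums exist by density. For the family $\mathbf f^0+\sum_lt_l\mathbf k_l$, Lemma 1(d) gives $\partial r_j/\partial t_l=\epsilon\delta_{jl}$ at $\mathbf t=0$. Now replace $\mathbf f^0$ by a sufficiently accurate network. By the inverse function theorem, some small $\mathbf t$ makes all the $r_j$ vanish, with $\partial\mathbf r/\partial\mathbf t$ invertible. The $t_l$ act through outgoing weights, so the vectors $\mathbf d_j$ are linearly independent. Their Gram matrix

$$K_{jl}(\boldsymbol\theta)=\mathbf d_j^T\mathbf d_l$$

is therefore positive definite.

Second, add three neurons with zero incoming weights, zero biases, and large outgoing weights along the coordinate axes. They leave the field unchanged. They ensure that $\mathbf N$ has rank three and maps $(-1,1)^N$ over the trapping region.

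Third, add $N_s$ spare neurons with zero incoming and outgoing weights and with bias $1$. These also leave the field unchanged, but varying their outgoing weights adds a constant vector to it. By Lemma 1(d), they add

$$N_s\tanh^2(1)\,\frac{\boldsymbol\nu_j^T\boldsymbol\nu_l}{4\pi^4\lambda_j^2\lambda_l^2}$$

to $K_{jl}$. Taking the approximation accurate and then $N_s$ large, we make a positive multiple of $\mathbf K$ as close to $\mathbf 1\mathbf 1^T$ as we wish. In particular, all entries of $\mathbf K$ are positive, and Eq. (8) converges to $\mathbf u^*$.

Let $\boldsymbol\theta^\circ$ denote the resulting weights, with the readout of Section II B, and let $U$ be a small ball about $\boldsymbol\theta^\circ$. Choose any smooth, compactly supported density on $(-1,1)^N$ whose support is mapped by $\mathbf N$ into the interior of one non-leaking return tube of cell $1$.

We describe a trial by the time $t_0$ at which it first reaches the cross-section and by its coordinates $(y_0,s_0)$ there. Because $\mathbf N$ has rank three, these have a compactly supported density $\rho(y_0,s_0,t_0;\boldsymbol\theta)$ that is $C^4$ in all variables. Nothing chosen so far depends on $T$.

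### B. Analytical derivation of the response time distribution

Let $\boldsymbol\theta\in U$ with all $r_j>0$. Let $\hat t$ be the time from the first arrival at the cross-section to the arrival at the top of an output strip. Then $|t^*-\hat t|\le C$. We compute $\Phi(\omega)=\mathbb E\,e^{\mathrm i\omega\hat t}$ for $|\omega|\le\omega_0$, where $\omega_0$ is a small constant.

Write the sum in Eq. (6), evaluated on $J_{j+1}$, as $h_je^{\mathrm i\omega\tau_j^\circ}\mathcal B_j\varphi$. Let $\mathcal E\varphi$ be the integral of the analogous sum over the output strips in $J_{m+1}$. For $\omega_0$ small, $\|\mathcal R_j\|\le\frac12$ on both $C^1$ and $C^2$, so $\mathcal Q_j=(1-\mathcal R_j)^{-1}$ exists.

Call a scalar function *regular* if it and its first two $\omega$-derivatives are bounded and have bounded continuous $\boldsymbol\theta$-gradients, uniformly as the $r_j$ tend to zero. By Lemma 1(a, c), the operators $\mathcal P_j,\mathcal B_j,\mathcal E$ and their first two $\omega$-derivatives are uniformly bounded on $C^1$ and on $C^2$. Their strong $\boldsymbol\theta$-derivatives are uniformly bounded from $C^2$ to $C^1$. The resolvent identity gives the same bounds for $\mathcal Q_j$.

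In a product, the $\boldsymbol\theta$-derivative falls on one factor at a time, so only one derivative is lost. Applying a fixed product of these operators to $\chi$ or to the density of $y_0$, and integrating, therefore gives a regular function.

*One cell.* Put $\psi_j=\mathcal Q_j\chi$ and $D_j(\omega)=1-\int\psi_j$. Equation (7) gives $(1-\mathcal P_j)\psi_j=D_j\chi$. Whenever $D_j\ne0$, it also gives

$$(1-\mathcal P_j)^{-1}\varphi=\frac1{D_j}\Big[\psi_j\int\mathcal Q_j\varphi+D_j\,\mathcal Q_j\varphi\Big].\tag{10}$$

At $\omega=0$, the quantity $\int\varphi-\int\mathcal P_j\varphi$ is the integral of $\varphi$ over the hole. Hence

$$D_j(0)=\int_{\rm hole}\psi_j=h_j\int\mathcal B_j\psi_j .$$

The ratio $D_j(0)/h_j$ is thus regular. It is at least $c$ by our choice of $n$.

Equation (10) equals the sum $\sum_{k\ge0}\mathcal P_j^k\varphi$ over all numbers of returns. To see this, take $\omega=0$ and $\varphi=1$, and let $\psi$ be the function in Eq. (10). The partial sums equal $\psi-\mathcal P_j^k\psi$ and are bounded in $L^1$. The series of nonnegative terms therefore converges. It dominates the series for every bounded $\varphi$ and real $\omega$, which proves the claim. In particular, almost every trial responds, and $\psi_j\ge0$ at $\omega=0$.

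Differentiating in $\omega$ gives $D_j'(0)=-\mathrm i\mu_j$, where

$$\mu_j=\int\mathcal Q_j\Big(\sum_ig_i'\,\tau_i\,\psi_j\circ g_i\Big)\quad\text{at }\omega=0 .$$

At $\omega=0$ we have $\int\mathcal R_j\varphi=-\int_{\rm hole}\varphi$, so $\mathcal Q_j$ changes the integral of a $C^1$-bounded function by $O(h_j)$. Since $\tau_i\ge1$ and $\psi_j\ge0$, it follows that $\mu_j\ge1-O(h_j)$. This is at least $\frac12$ if $U$ is small. By regularity,

$$D_j(\omega)=D_j(0)-\mathrm i\omega\mu_j+O(\omega^2),\tag{11}$$

and the gradient of the remainder is also $O(\omega^2)$. After decreasing $\omega_0$, we have $|D_j(\omega)|\ge c(h_j+|\omega|)$.

We define the effective lifetime of cell $j$ and its logarithmic coordinate by

$$\bar t_j=\frac{\mu_j}{D_j(0)},\qquad u_j=\log\frac{\bar t_j}T .$$

The function $\log\bar t_j+\log h_j$ is regular, so $\log\bar t_j$ has the same asymptotics as $-\log h_j$ in Eq. (5). From now on, let $\mathbf u$ range over a fixed compact set and let $T\to\infty$. Then

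$$r_j=\Big(\frac{\pi\lambda_j}{\ell}\Big)^2(1+o(1)),\qquad\nabla u_j=\ell^3(\mathbf d_j+o(1)).\tag{12}$$

*The chain.* A trial returns some number of times to each cell, leaks to the next, and finally crosses an output strip. Applying Eq. (10) in each cell gives

$$\Phi(\omega)=A(\omega)\prod_{j=1}^m\frac{h_je^{\mathrm i\omega\tau_j^\circ}}{D_j(\omega)}$$

with $A$ regular. Since $\Phi(0)=1$, we have $A(0)=\prod_jD_j(0)/h_j\ge c$. Consequently,

$$\Phi=\Phi_0\cdot\frac{A(\omega)}{A(0)}\prod_je^{\mathrm i\omega\tau_j^\circ}\,\frac{D_j(0)-\mathrm i\omega\mu_j}{D_j(\omega)},\qquad\Phi_0(\omega)=\prod_j\frac1{1-\mathrm i\omega\bar t_j}.$$

By Eqs. (11) and (12) and Lemma 1(c), every factor after $\Phi_0$ is bounded, equals $1+O(|\omega|\ell^3)$, and has gradient $O(|\omega|\ell^3)$. Also, $|\Phi_0|\le C/(T|\omega|)$ and $\|\nabla\Phi_0\|\le C\ell^3|\Phi_0|$. We conclude that

$$|\Phi-\Phi_0|+\|\nabla(\Phi-\Phi_0)\|\le C\ell^6/T\qquad(|\omega|\le\omega_0).\tag{13}$$

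Here $\Phi_0$ is the characteristic function of the idealized response time $TS$.

### C. The loss function and its gradient

**Lemma 2.** *As $T\to\infty$, uniformly for $\boldsymbol\theta\in U$ with all $r_j>0$ and $\mathbf u$ in a fixed compact set,*

$$\mathcal L_T=\Lambda(\mathbf u)+o(1),\qquad\nabla\mathcal L_T=\ell^3\Big(\sum_j\partial_j\Lambda(\mathbf u)\,\mathbf d_j+o(1)\Big).\tag{14}$$

*Proof.* The threshold is crossed transversally, so $t^*$ is smooth wherever it is finite. Its level sets have probability zero. Dominated convergence in Eq. (2) then shows that $\mathcal L_T$ is $C^1$. We split it into a low-frequency part and a remainder.

*Low frequencies.* Write $q(t)=\int\hat q(\nu)e^{\mathrm i\nu t}d\nu$, where $|\hat q(\nu)|\le C/(1+\nu^2)$. Let $\vartheta$ be a smooth even cutoff supported in $[-\omega_0,\omega_0]$ and equal to $1$ near zero. Define

$$\tilde q(t)=\int\hat q(\nu)\,\vartheta(\nu/T)\,e^{\mathrm i\nu t/T}d\nu .$$

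This is the convolution of $q(t/T)$ with a fixed Schwartz function of integral one. Hence $|\tilde q(t)-q(t/T)|\le C/T$ and $|\tilde q'|\le C/T$. Moreover,

$$\mathbb E\,\tilde q(\hat t)-\big(1-\Lambda(\mathbf u)\big)=\int\hat q(\nu)\,\big[\vartheta\,(\Phi-\Phi_0)-(1-\vartheta)\Phi_0\big](\nu/T)\,d\nu .$$

By Eq. (13) and the decay of $\hat q$, this expression and its gradient are $O(\ell^6/T)$.

*The remainder.* Put $\Psi=q(t^*/T)-\tilde q(\hat t)$, so that $|\Psi|\le C/T$. It remains to prove that $\nabla\mathbb E\Psi=O(1)$.

We label a trial by its itinerary of strips $i_1,\dots,i_p$, its *final* coordinate $y_p$, and $(s_0,t_0)$. The earlier coordinates are $y_{k-1}=g_{i_k}(y_k)$. Changing variables gives

$$\mathbb E\Psi=\sum_{\text{itineraries}}\int\Psi\,\rho(y_0,s_0,t_0)\,W\,dy_p\,ds_0\,dt_0,\qquad W=\prod_{k=1}^pg_{i_k}'(y_k).$$

We differentiate with the labels held fixed. Since $\|\nabla y_{k-1}\|\le\frac12\|\nabla y_k\|+C$, all the $\nabla y_k$ are bounded. Put $\Sigma=\sum_ke^{\tau_{i_k}(y_k)/100}$. Lemma 1(a, b) gives

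$$\|\nabla\log W\|+\|\nabla\hat t\|+\|\nabla s_p\|\le C\Sigma .$$

The difference $t^*-t_0-\hat t$ is a $C^1$ function of $(y_p,s_p,\boldsymbol\theta)$. Therefore $\|\nabla\Psi\|\le C\Sigma/T$ almost everywhere, and

$$\|\nabla(\Psi\rho W)\|\le\frac CT\,(\Sigma\rho W+W).$$

Distinct itineraries have disjoint sets of starting points, so the terms $W$ sum and integrate to at most $C$. The terms $\Sigma\rho W$ give $\mathbb E\Sigma$.

By Eq. (10) at $\omega=0$, the density with which trials enter each cell is bounded in $C^1$. The density of all visits to cell $j$ is then at most $C/D_j(0)\le CT$. Since $\sum_i\int g_i'e^{\tau_i/100}\le C$, we obtain $\mathbb E\Sigma\le CT$.

Each integrand $\Psi\rho W$ is continuous in $\boldsymbol\theta$, and is locally Lipschitz where $W>0$. We may thus integrate the derivative bound along short parameter segments and sum by Tonelli's theorem. This gives $\nabla\mathbb E\Psi=O(1)$. Hence $\nabla\mathcal L_T=\sum_j\partial_j\Lambda\,\nabla u_j+O(1)$, and Eq. (12) completes the proof. ∎

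### D. Extracting the critical learning rate

We can now prove Theorem 1.

*The initial ball.* The $r_j$ are coordinates on an $m$-dimensional slice through $\boldsymbol\theta^\circ$. On this slice, consider the box $c_1\ell^{-2}\le r_j\le C_1\ell^{-2}$, with $c_1$ small and $C_1$ large. By Eq. (5), the function $u_j-u_j^{\rm in}$ has opposite signs on the two faces where $r_j$ is extreme. The Poincaré–Miranda theorem gives a point with $\mathbf u=\mathbf u^{\rm in}$, at distance $O(\ell^{-2})$ from $\boldsymbol\theta^\circ$. We center $\mathcal I_T$ there.

A displacement $\boldsymbol\Delta=O(\ell^{-3})$ changes each $r_j$ by a relative amount $O(1/\ell)$. So Eq. (12) holds along it, and

$$u_j(\boldsymbol\theta+\boldsymbol\Delta)=u_j(\boldsymbol\theta)+\ell^3\,\mathbf d_j^T\boldsymbol\Delta+o(1).\tag{15}$$

On $\mathcal I_T$, this gives $\mathbf u=\mathbf u^{\rm in}+O(c)+o(1)$. For small $c$, Lemma 2 then gives $\mathcal L_T\ge1-\eta$.

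*The update.* Let $\alpha=a\ell^{-6}$. For later use, allow an error of norm at most $\delta\ell^3$ in the gradient. Equations (14) and (15) give

$$\mathbf u_{k+1}=\mathbf u_k-a\big[\mathbf K(\boldsymbol\theta_k)\nabla\Lambda(\mathbf u_k)+O(\delta)+o(1)\big].\tag{16}$$

To leading order, the delay no longer appears in the learning dynamics.

*Proof of (i).* Let $\mathbf K^\circ=\mathbf K(\boldsymbol\theta^\circ)$, and use the norm defined by $(\mathbf K^\circ)^{-1}$. Choose a closed ball $\mathcal O$ about $\mathbf u^*$ on which $\Lambda$ is strongly convex and less than $\eta$. For small $a$, the map $\mathbf u\mapsto\mathbf u-a\mathbf K^\circ\nabla\Lambda$ contracts $\mathcal O$ toward $\mathbf u^*$ by a factor $1-c'a$.

Equation (16) is a perturbed Euler scheme for Eq. (8). Its error per step, divided by $a$, can be made arbitrarily small by taking $U$ and $\delta$ small and then $T$ large. These choices of $U$ and $\delta$ do not depend on $a$.

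If $a_-$ and $c$ are small, the discrete Grönwall inequality places the iterates in the concentric ball $\frac12\mathcal O$ within $C/a$ steps. The contraction then keeps them there. Each step moves $\boldsymbol\theta$ by at most $C\ell^{-3}$, so the weights stay well inside $U$ for $c\ell^3$ steps. By Eq. (15), a further displacement of size $c\ell^{-3}$ leaves $\mathbf u$ in $\mathcal O$. Lemma 2 gives (i).

*Proof of (ii).* On $\mathcal I_T$, all entries of $-\mathbf K\nabla\Lambda$ are bounded below by a positive constant. For large $a$, the first step therefore makes every $u_j\ge c'a$. While every $u_j\ge c'a-1$, Eqs. (9) and (16) bound each further change by $Cae^{-c'a}+o(1)$. This condition thus persists for at least $e^{c'a/2}$ steps. During them, the loss is at least $1-2e^{1-c'a}-o(1)\ge1-\eta$.

*Proof of (iii).* The first step now has size $O(a\ell^{-2})$. By the same sign condition, it decreases every $r_j$ by at least $c'a\ell^{-2}$. For large $a$, Eq. (12) shows that all $r_j$ become negative. No trial then leaves the first cell, so $\mathcal L_T=1$ in a neighborhood of the new weights. ∎

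### E. Learning ever longer delays from sampled trials

Theorem 1 uses the exact averaged gradient and an initial ball that depends on $T$. Both can be avoided by lengthening the delay gradually and estimating the gradient by finite differences.

**Corollary.** *For the network of Theorem 1, there are constants $T_0,k_0,\varepsilon,\varsigma,C>0$ with the following property. Let $p\in(0,1)$, and start anywhere in the fixed ball $\mathcal I_{T_0}$. At epoch $k$, use the delay $T_k=T_0e^{\varepsilon k}$ and the learning rate $a_-(\log T_k)^{-6}$. Estimate the gradient by coordinatewise finite differences of step $\varsigma(\log T_k)^{-3}$, using $\lceil C\log((k+2)/p)\rceil$ fresh trials for each loss value. With probability at least $1-p$, the weights remain in $U$ and*

$$\mathcal L_{T_k}(\boldsymbol\theta_k)\le\eta\qquad\text{for every }k\ge k_0 .$$

*Proof.* Each trial has loss in $[0,1]$. For $C$ large, Hoeffding's inequality and a union bound show that, with probability at least $1-p$, every sampled loss at every epoch is within $\varsigma^2$ of its mean.

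By Eqs. (14) and (15), the vector $\ell^{-3}\nabla\mathcal L_T$ varies by $O(\varsigma)+o(1)$ over one finite-difference step. The gradient error is therefore at most $\delta\ell^3$ if $\varsigma$ is small and $T_0$ is large.

Increasing the delay shifts $\mathbf u$ by $-\varepsilon\mathbf 1$. For $\varepsilon\le\delta a_-$, this is another error of the type allowed in Eq. (16). The proof of (i) thus applies for as long as the weights remain in $U$. Their total displacement is at most $C\sum_k(\log T_0+\varepsilon k)^{-3}$, which is arbitrarily small for large $T_0$. ∎

A single run therefore reaches delays of order $T$ after $O(\log T)$ epochs and $O(\log T\,\log\log T)$ trials, for fixed $\eta$ and $p$.

## IV. Limits on further improvement

### A. Averaging over trials does not help at rank one

One might suspect that the gain comes from averaging the loss. At rank one, however, a power law survives for every distribution of initial states.

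**Proposition.** *Let $K=1$, fix $N$, and let all weights be bounded by a fixed constant. For large $T$ and every $\boldsymbol\theta$, there is a $\boldsymbol\theta'$ with $\|\boldsymbol\theta'-\boldsymbol\theta\|\le C/T$ and $\mathcal L_T(\boldsymbol\theta')\ge1-2\mathcal L_T(\boldsymbol\theta)$.*

*Proof.* Scalar trajectories are monotone, so the output switches at most once. Call a trial good if its output switches from off to on at a finite time $t^*\ge T/2$. Every other trial has loss at least $\frac12$, so good trials have probability at least $1-2\mathcal L_T$.

By symmetry, assume that good trials cross the threshold upward. Since $|\kappa|\le\|\mathbf N\|_1$, each passes a point before the threshold at which its speed is at most $4\|\mathbf N\|_1/T$.

Replace each $b_i$ by $b_i-\delta\,\mathrm{sign}(N_{1i})$, with $\delta\le1$. This leaves the initial states unchanged and lowers the field by at least $c\delta\|\mathbf N\|_1$ throughout $|\kappa|\le\|\mathbf N\|_1$. For $\delta=5/(cT)$, the field is negative at each of these slow points. Every formerly good trial now fails to respond and has loss $1$. ∎

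### B. A power of the logarithm is unavoidable

**Theorem 2.** *Consider any measurable family of systems with parameters in a bounded measurable set $\mathcal D\subset\mathbb R^P$. Suppose that the output stays on once activated and that the distribution of trials does not depend on $T$. Let $\mathcal S_T=\{\boldsymbol\theta\in\mathcal D:\mathcal L_T\le\frac12\}$. Then*

$$\int_0^\infty\mathrm{vol}(\mathcal S_T)\,\frac{dT}T\le4\log2\;\mathrm{vol}(\mathcal D).$$

*In particular, outside a set of delays of logarithmic density zero, $\mathcal S_T$ contains no ball of radius $(\log T)^{-1/P}$.*

*Proof.* For $0<t^*<\infty$,

$$\int_0^\infty q(t^*/T)\,\frac{dT}T=\int_0^2q(t)\,\frac{dt}t=2\log2 .$$

For $t^*\in\{0,\infty\}$, the integral is zero. Averaging over trials gives $\int(1-\mathcal L_T)\,dT/T\le2\log2$ for every $\boldsymbol\theta$. Since $1-\mathcal L_T\ge\frac12$ on $\mathcal S_T$, integrating over $\mathcal D$ proves the inequality.

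If $\mathcal S_T$ contains a ball of radius $\ell^{-1/P}$, then $\mathrm{vol}(\mathcal S_T)\ge c/\ell$. The set of $\ell\ge1$ with this volume bound has finite integral of $d\ell/\ell$, and hence has density zero. ∎

This also restricts learning rates. Suppose that $\mathcal L_T$ is $C^1$, that $T$ is not exceptional, and that $\mathcal L_T\le\frac14$ at a point farther than $\ell^{-1/P}$ from the boundary of $\mathcal D$. By the mean value theorem, some point within that distance has $\|\nabla\mathcal L_T\|\ge\ell^{1/P}/4$. A step from there can achieve the standard sufficient decrease $\frac\alpha2\|\nabla\mathcal L_T\|^2$ only if $\alpha\le32\,(\log T)^{-2/P}$.

## V. Discussion

### A. Why does an unstable direction make learning easier?

For both kinds of ghost, the critical learning rate is set by the inverse square of the sensitivity of the logarithm of the delay. A stable ghost has $\log T\approx\frac12\log(1/r)$, with derivative of order $T^2$. An unstable ghost has $\log T\approx\pi\lambda/\sqrt r$, with derivative of order $(\log T)^3$.

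| | Stable ghost [1] | Chain of unstable ghosts |
|---|---|---|
| Scale parameter | $T^{-2}$ | $(\log T)^{-2}$ |
| Tolerated weight error | $T^{-2}$ | $(\log T)^{-3}$ |
| Critical learning rate | $T^{-4}$ | $(\log T)^{-6}$ |

The chaos that supplies the repeated attempts contributes only $O(1)$ to the averaged gradient. The spare neurons of Section III A also give a concrete role to the loosely constrained parameters discussed in Ref. [1]. They initially have no effect on the dynamics, but they make gradient descent adjust all the ghosts together.

### B. Scope and outlook

Theorem 1 is an asymptotic existence result. We have not estimated its width or constants, and we do not claim that standard random initializations find this mechanism. The target loss is positive and is fixed before the network is chosen. The tolerance concerns static weight errors, not ongoing noise. We also make no claim about backpropagation on a finite batch, which should suffer from the exploding derivatives of individual chaotic trials. This is why the Corollary uses finite differences.

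Two questions remain open. Rank one requires power-law precision and rank three does not, which leaves rank two undecided. The best exponent of $\log T$ in the tolerance is also unknown, since our bounds place it only between $1/P$ and $3$.

## Appendix: Proof of Lemma 1

We use two standard results of invariant manifold theory. In both, the objects obtained depend continuously on the field in the stated topology, and are jointly of the stated smoothness in finitely many parameters.

**(F1)** (The $C^r$ section theorem [14, §3], applied to lines.) Let a smooth flow $\varphi_t$ have a compact trapping region carrying a smooth invariant line field $L$. Suppose that, for some large $t$ and at every point,

$$\|D\varphi_t|_L\|\;\big\|(D\varphi_t|_{\mathbb R^3/L})^{-1}\big\|\;\max(1,\|D\varphi_t\|)^{30}<1 .$$

Then every smooth, $C^{30}$-close field has an invariant line field that is $C^{25}$-close to $L$.

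**(F2)** (Persistence of a normally repelling circle and its unstable fibration [14, 15].) On $\mathbb R\times S^1$, consider $\dot\xi=\xi$, $\dot z=v_0(z)$, with $\sup|v_0'|$ below an absolute constant. Every $C^{20}$-small perturbation has coordinates $(X,\zeta)$ on $|\xi|\le\frac15$, $C^{15}$-close to $(\xi,z)$, in which $\dot\zeta=v(\zeta)$ and $\dot X=\lambda(X,\zeta)X$.

### 1. Removing the stable direction

In slab coordinates, and in flow-box coordinates on the tubes, the canonical flow is a planar semiflow together with a contraction in $s$. The derivative of the planar part and its inverse grow at an exponential rate independent of $\sigma$. Up to a bounded error, every orbit spends at least half its time outside the return tubes. The $s$-direction therefore contracts by $Ce^{-\sigma t/2}$, and (F1) applies for large $\sigma$.

For a nearby field, the invariant line field integrates to an invariant foliation. In the slab, projecting along its leaves onto $s=0$ gives a planar field that is $C^{20}$-close to the first two equations of (3).

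As cross-sections, take the unions of leaves through the lines $z=0$ and $z=Z$ in the plane $s=0$. The flow maps leaves into leaves, so transition times and quotient coordinates are constant on leaves. The tube transitions are small perturbations of the prescribed ones.

### 2. A normal form near each integer line

Near an integer line, cut off the perturbation and close the $z$-axis into a circle. For small $\epsilon$, (F2) applies. Now multiply $X$ by

$$\exp\Big(-\int_{-\infty}^0\big[\lambda(X(t),\zeta(t))-\lambda(0,\zeta(t))\big]\,dt\Big).$$

The integrand and its derivatives up to order $10$ decay exponentially. Indeed, $X$ contracts backward at a rate near $1$, while derivatives of $\zeta$ grow at rates $O(\epsilon)$. We obtain $C^{10}$ coordinates in which

$$\dot\zeta=v(\zeta),\qquad\dot X=\lambda(\zeta)X,\qquad0.9\le\lambda\le1.1,\qquad|v'|\le10^{-3}.$$

We reparametrize the bottom section by a diffeomorphism near the identity so that the curves $X=0$ meet it at $y\in\mathbb Z/n$.

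### 3. Passage estimates

Passages of bounded duration are transitions between transversals, for which (a) and (b) follow from smooth dependence on initial data and the contraction along leaves. A long passage crosses $\zeta=\frac14$ at some small $X_0$, and later crosses $|X|=\frac18$ at some height $\zeta$. The normal form gives

$$|X_0|=\frac18\exp\Big(-\int_{1/4}^\zeta\frac\lambda v\Big),\qquad\tau_i=\int_{1/4}^\zeta\frac1v+\tau^{\rm reg}(X_0,\zeta,\boldsymbol\theta).\tag{A1}$$

Here $\tau^{\rm reg}$ has bounded derivatives. The starting coordinate is related to $X_0$, and the arrival coordinate to $\zeta$, by diffeomorphisms whose derivatives and inverse derivatives are bounded.

Along the passage, $\frac d{dt}\log v=v'$. Therefore $1/v\le Ce^{\tau_i/1000}$ throughout the integration range. Derivatives of order at most five of the two integrals, and of $\log v(\zeta)$, involve at most six powers of $1/v$. They are thus $O(e^{\tau_i/100})$.

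Also, $|X_0|\le Ce^{-0.9\tau_i}$, and $G_i'$ equals $|X_0|\lambda/v$ times the derivatives of the two diffeomorphisms, up to sign. This proves Eq. (4).

At the boundary of the open set $\{\tau_i<\infty\}$, the travel time diverges. The derivatives in Eq. (4) of $G_i$ then tend to zero, so its constant extension is $C^5$. In the same way, the functions $G_i'\tau_i^ke^{\mathrm i\omega\tau_i}$ used in Section III extend by zero with bounded derivatives up to order four.

The constants for $y$-derivatives are uniform near $\mathbf f^0$. Convergence to $G_i^0$ in $C^3$ follows from finite-time continuity where $\tau_i$ is bounded, and from Eq. (4) elsewhere. This proves (a).

For (b), parametrize the planar orbit by the time remaining before it leaves the slab. By the normal form, its first derivatives in $(y,\boldsymbol\theta)$ are $O(e^{\tau_i/100})$, as are those of its duration. The coordinate $s$ solves a scalar equation driven by this orbit, with $\partial\dot s/\partial s\le-1$. Variation of constants, followed by the contracting tube map, proves (b).

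### 4. The ghost

On the exceptional line of cell $j$, the function $v$ has a nondegenerate minimum at some $\zeta^*\approx1$. Put

$$\gamma=v(\zeta^*),\qquad\beta=\tfrac12v''(\zeta^*),\qquad\lambda_j=\lambda(\zeta^*),\qquad r_j=\beta\gamma,$$

following the normalization of the scale parameter in Ref. [1].

By construction of the leaking strip, the arrival coordinate $y=j$ corresponds to a height $\zeta_j\in(1,2)$ bounded away from both endpoints. If $\gamma<0$, this height cannot be reached. If $\gamma>0$, the orbits that exceed it form the stated hole. By Eq. (A1),

$$-\log h_j=I+O(1),\qquad I=\int_{1/4}^{\zeta_j}\frac\lambda v,$$

where the error also has bounded gradient.

On the integration range, $v\ge c\,(\gamma+(\zeta-\zeta^*)^2)$. Substituting $\zeta-\zeta^*=t\sqrt{\gamma/\beta}$ and using dominated convergence gives

$$I=\frac{\pi\lambda_j}{\sqrt{\beta\gamma}}(1+o(1)),\qquad\nabla I=-\int\frac{\lambda\nabla v}{v^2}+O(\gamma^{-1/2})=-\frac{\pi\lambda_j}{2\sqrt\beta\,\gamma^{3/2}}\,(\nabla\gamma+o(1)).$$

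Since $\nabla r_j=\beta\nabla\gamma+O(\gamma)$, this is Eq. (5). Replacing $\lambda$ by $1$ gives the bounds on $\tau_j^\circ$.

For $y\ge j$, split both integrals in Eq. (A1) at $\zeta_j$. Dividing by $h_j$ and subtracting $\tau_j^\circ$ removes the parts below $\zeta_j$, up to terms with bounded derivatives. Since $v(\zeta_j)\ge c$, the passage estimates apply to the remaining parts. This proves (c).

Finally, suppose that $\gamma=0$. The leaf over $(X,\zeta)=(0,\zeta^*)$ is invariant and contracted, so it contains an equilibrium $\mathbf p_j$. Regard $\zeta$ as a function of $\boldsymbol\kappa$, and vary the identity $\partial_{\boldsymbol\kappa}\zeta\cdot\mathbf f=v(\zeta)$ at $\mathbf p_j$. There $\mathbf f=0$ and $v'=0$, so $\delta\gamma=\partial_{\boldsymbol\kappa}\zeta\cdot\delta\mathbf f(\mathbf p_j)$. Thus $\boldsymbol\nu_j=\beta\,\partial_{\boldsymbol\kappa}\zeta$, which equals $\epsilon\,\mathbf e_z$ for the canonical field. The continuity statements follow from (F1) and (F2). This proves (d). ∎
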